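\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{A Frank-Wolfe Step Size with a Position-Independent Linear Rate for Problems Smooth and Strongly Convex Relative to a Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Position-Independent Linear Rate for Frank-Wolfe}
\institute{}
\maketitle

\begin{abstract}
We ask when the relative condition number $\kappa$ determines the linear rate of the Frank-Wolfe algorithm. Suppose the objective is smooth and strongly convex relative to a $\nu$-self-concordant barrier of the feasible set. We give a step size with which the plain algorithm halves its Frank-Wolfe gap within $O(\kappa\nu^2)$ iterations from any interior point. This bound involves neither the shape of the set nor the distance from the solution to the boundary. An adaptive version needs no knowledge of $\kappa$, $\nu$ or the barrier. For $\nu\ge150$ and an oracle that returns vertices, no step sizes have a better worst-case order, even if they are chosen in hindsight. Exact line search can need $2^{n-2}$ iterations to gain a constant factor on an $n$-dimensional simplex with $\kappa=2$, where the new step size needs $O(n^2)$.

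We then turn to centralized distributed optimization. We show that in the worst case no step size converts Euclidean similarity of the local functions into fewer Frank-Wolfe iterations. When similarity and conditioning are measured relative to a barrier, our method gives a projection-free implementation of statistical preconditioning.
\end{abstract}

\section{Introduction}

This paper deals with the constrained problem
\begin{equation}\label{eq:problem}
\min_{x\in Q} f(x),
\end{equation}
where $Q\subset\mathbb R^n$ is compact and convex. We work in the affine hull of $Q$, so we may assume $\inte Q\ne\emptyset$. For a differentiable function $g$ put
\[
D_g(y,x)=g(y)-g(x)-\ip{\nabla g(x)}{y-x},\qquad
S_g(y,x)=\ip{\nabla g(y)-\nabla g(x)}{y-x},
\]
so that $S_g(y,x)=D_g(y,x)+D_g(x,y)$. The Bregman divergence of the reference function $h$ is $V=D_h$.

\begin{definition}
A differentiable function $f:\inte Q\to\mathbb R$ is \emph{$L$-smooth and $\mu$-strongly convex relative to $h$}, where $0<\mu\le L$, if
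\begin{equation}\label{eq:rel}
\mu V(y,x)\le D_f(y,x)\le LV(y,x)\qquad\forall x,y\in\inte Q .
\end{equation}
The \emph{relative condition number} is $\kappa=L/\mu$.
\end{definition}

The Frank-Wolfe method accesses $Q$ through the linear minimization oracle $\mathrm{LMO}_Q(g)=\arg\min_{s\in Q}\ip gs$ and iterates
\begin{equation}\label{eq:fw}
s_k\in\mathrm{LMO}_Q(\nabla f(x_k)),\qquad d_k=s_k-x_k,\qquad x_{k+1}=x_k+\alpha_kd_k .
\end{equation}
Vyguzov and Stonyakin \cite{VS} proposed to choose $\alpha_k$ adaptively from the Bregman geometry, with the aim of a linear rate governed by $\kappa$. Their explicit contraction factor also contains the distance from the solution to the boundary, two diameters of $Q$ and the target accuracy. This leaves open whether any step size can make the rate depend on $\kappa$ without such quantities.

We show that this is possible when $h$ is a barrier, and impossible for general $h$. Write $\|u\|_x=\ip{\nabla^2h(x)u}{u}^{1/2}$.

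\begin{definition}
A convex function $h\in C^3(\inte Q)$ is a \emph{$\nu$-self-concordant barrier} for $Q$, where $\nu\ge1$, if it tends to $+\infty$ at $\partial Q$ and, for all $x\in\inte Q$ and $u\in\mathbb R^n$,
\[
|D^3h(x)[u,u,u]|\le2\|u\|_x^3,\qquad |\ip{\nabla h(x)}{u}|\le\sqrt\nu\,\|u\|_x .
\]
\end{definition}

\medskip\noindent\textbf{Assumption A.} Condition \eqref{eq:rel} holds for some $\nu$-self-concordant barrier $h$ for $Q$.

\medskip
Examples of such barriers are Burg's entropy on the simplex, the logarithmic barrier of a polytope, and $-\ln\det$ on the spectrahedron. Under Assumption~A the objective tends to $+\infty$ at $\partial Q$. Hence \eqref{eq:problem} has a unique solution $x^*$, which is interior, and $\nabla f(x^*)=0$. We write $f^*=f(x^*)$. Adding a linear function to $f$ preserves \eqref{eq:rel}, so $x^*$ can be arbitrarily close to the boundary while $\kappa$ and $\nu$ stay fixed.

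Our step size prescribes the Bregman length of the step through a tolerance $\tau>0$:
\begin{equation}\label{eq:step}
\alpha_k:=\max\Big\{\alpha\in\big\{\tfrac14,\tfrac18,\tfrac1{16},\dots\big\}:\ S_f(x_k+\alpha d_k,x_k)\le\tau\Big\}.
\end{equation}
This rule uses neither $h$ nor values of $f$. It may overshoot the minimum along $d_k$ and increase $f$. In return, a step with a very small $\alpha_k$ lowers the barrier by a definite amount, and the barrier cannot fall for long.

We also revisit the distributed problem that motivates \cite{VS},
\begin{equation}\label{eq:distr}
\min_{x\in Q}F(x),\qquad F=\frac1m\sum_{j=1}^mf_j .
\end{equation}
Here a central node holds a function $\tilde F$ that is similar to $F$, and one communication round gives it one gradient of $F$.

\subsection{Contributions and Outline}

Let $G$ denote the Frank-Wolfe gap, defined in \eqref{eq:gap}. One iteration consists of a gradient, an oracle call and the choice of $\alpha_k$. The cost of that choice is discussed in Remark~\ref{rem:search}.

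\begin{itemize}
\item Under Assumption A, the step size \eqref{eq:step} with a suitable $\tau$ halves $G$ within $O(\kappa\nu^2)$ iterations from every interior point (Theorem~\ref{th:main}).
\item Under the same assumption, but with $L,\mu,\nu,h$ unknown, an adaptive version reaches $G\le\varepsilon$ in $O\big(\kappa\nu^2\log(2\kappa\nu G(x_0)/\varepsilon)\big)$ iterations (Theorem~\ref{th:adaptive}).
\item For all $\kappa\ge1$ and $\nu\ge150$ there is a planar instance on which every sequence of step sizes needs $\Omega(\kappa\nu^2\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, if the oracle returns vertices (Theorem~\ref{th:lower}).
\item With such an oracle, exact line search can be exponentially slow in $n$ on the simplex, with Burg's entropy and $\kappa=2$ (Theorem~\ref{th:ls}).
\item With such an oracle, Euclidean similarity in \eqref{eq:distr} does not improve the worst-case complexity of \eqref{eq:fw} for interior solutions under any step sizes (Theorem~\ref{th:nosim}). Under Assumption~A and similarity relative to $h$, a two-level scheme has a communication bound that does not involve $L$ (Proposition~\ref{prop:distr}).
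\end{itemize}
Section~\ref{sec:method} proves the first four results and Section~\ref{sec:distr} the last. Section~\ref{sec:examples} lists examples.

\subsection{Related works}

The method \eqref{eq:fw} goes back to \cite{FW,LP}. For a Euclidean smooth and strongly convex objective with an interior solution, line search needs $O(\kappa_{\rm euk}(D/\delta)^2\log(1/\varepsilon))$ iterations \cite{GM,CG}. Here $\kappa_{\rm euk}$ is the Euclidean condition number, $D=\operatorname{diam}Q$ and $\delta=\operatorname{dist}(x^*,\partial Q)$. On polytopes, away steps replace $\delta$ by the pyramidal width \cite{LJJ}. A recent table of rates for the plain method is given in \cite{Pok}.

Relative smoothness and relative strong convexity were developed in \cite{BBT,LFN}. Bregman step sizes for \eqref{eq:fw} are analyzed in \cite{VS,TPT}. Both papers need a scaling property of $V$ and a finite Bregman diameter, and their explicit rates for interior solutions depend on $\delta$. A barrier for $Q$ has infinite Bregman diameter, so Assumption~A describes a different class.

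The closest work on barriers is by Zhao and Freund \cite{ZF}. They treat a $\theta$-logarithmically homogeneous barrier plus a convex term of variation $R$, and their complexity bound has leading term $(\theta+R)^2/\varepsilon$. They allow solutions on the boundary of the feasible set, which we do not. Linear rates for generalized self-concordant objectives appear in \cite{DSSS,CBP}, with constants that depend on the geometry of the set or on the position of the solution. We know of no earlier linear rate for \eqref{eq:fw} in terms of $\kappa$ and $\nu$ alone.

Known lower bounds concern particular step sizes \cite{CC,Hal} or all oracle methods in high dimension \cite{Lan,GL}. Theorems~\ref{th:lower} and~\ref{th:nosim} hold for all step sizes on one planar instance. They contrast with gradient descent, where step sizes alone improve the dependence on the condition number \cite{AP}. It is known that non-monotone steps can beat line search polynomially when the solution lies on a face \cite{WKP}.

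Several of our tools have precedents. Inequality \eqref{eq:dir} below is a version for general barriers of \cite[Proposition~2.3]{ZF}. Counting steps of fixed relative length by a logarithmic potential is the idea behind the packing algorithm of Garg and K\"onemann \cite{GK}. Geometrically decreasing step lengths are classical for subgradient methods \cite{Gof}, and backtracking with an additive tolerance is used in \cite{NesU}. The outer loop in Section~\ref{sec:distr} is the statistical preconditioning of \cite{SSZ,Hen}.

\subsection{Frank-Wolfe gap and barrier inequalities}

The Frank-Wolfe gap is
\begin{equation}\label{eq:gap}
G(x)=\max_{s\in Q}\ip{\nabla f(x)}{x-s}\ \ge\ \ip{\nabla f(x)}{x-x^*}\ \ge\ f(x)-f^* .
\end{equation}
It is available at each iteration, since $G(x_k)=-\ip{\nabla f(x_k)}{d_k}$.

We use the following standard properties of a $\nu$-self-concordant barrier \cite[Sections~4.1 and~4.2]{Nes}. Let $x\in\inte Q$, $y\in\mathbb R^n$ and $\rho=\|y-x\|_x$.
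\begin{itemize}
\item[(B1)] If $\rho<1$, then $y\in\inte Q$ and $S_h(y,x)\le\rho^2/(1-\rho)$. If $\rho=1$, then $y\in Q$.
\item[(B2)] If $y\in\inte Q$, then $S_h(y,x)\ge\frac{\rho^2}{1+\rho}$ and $V(y,x)\ge\rho-\ln(1+\rho)\ge\frac{\rho^2}{2(1+\rho)}$.
\item[(B3)] If $y\in\inte Q$, then $\|y-x\|_y\ge\rho/(1+\rho)$.
\item[(B4)] If $y\in Q$, then $\ip{\nabla h(x)}{y-x}\le\nu$.
\end{itemize}
Note also that \eqref{eq:rel} implies $\mu S_h\le S_f\le LS_h$.

\section{Frank-Wolfe Method with a Prescribed Bregman Step Length}\label{sec:method}

The method runs in phases. A phase keeps $\tau$ fixed and stops when the gap has been halved. Its parameters are an estimate $\hat\mu$ of $\mu$ and an iteration budget $M$.

\begin{algorithm}
\caption{One phase of the Frank-Wolfe method}\label{alg:phase}
\begin{algorithmic}[1]
\Require $x_0\in\inte Q$ with $G(x_0)>0$, a number $\hat\mu>0$, an integer $M\ge1$
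\State $\Gamma\gets G(x_0)$,\quad $\tau\gets(\Gamma/M)\min\{1,\Gamma/\hat\mu\}$
\For{$k=0,\dots,M-1$}
\State $s_k\in\mathrm{LMO}_Q(\nabla f(x_k))$,\quad $d_k\gets s_k-x_k$
\State \textbf{if} $G(x_k)\le\Gamma/2$ \textbf{then return} $x_k$
\State $x_{k+1}\gets x_k+\alpha_kd_k$ with $\alpha_k$ from \eqref{eq:step}
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\subsection{Linear convergence rate}

Assumption A is in force in this subsection and the next. We need three lemmas. The first compares values of the barrier.

\begin{lemma}\label{lem:var}
For $x,y\in\inte Q$ we have $h(x)\le h(y)+\nu\ln(1+\|y-x\|_x)$.
\end{lemma}

\begin{proof}
Let $\rho=\|y-x\|_x>0$. By (B1), $w=x+(x-y)/\rho\in Q$. Put $y_t=y+t(w-y)$ for $0\le t<1$. By (B4),
\[
\frac{d}{dt}h(y_t)=\frac{\ip{\nabla h(y_t)}{w-y_t}}{1-t}\le\frac{\nu}{1-t}.
\]
Integrate from $t=0$ to $t=\rho/(1+\rho)$, where $y_t=x$. \qed
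\end{proof}

The local norm of a Frank-Wolfe direction is unbounded. The second lemma shows that a long direction lowers the barrier, so that such directions can be controlled on average.

\begin{lemma}\label{lem:barrier}
Let $x\in\inte Q$, $s\in Q$, $d=s-x$ and $0<\alpha\le1/4$. Then
\[
h(x+\alpha d)\le h(x)+6\nu\alpha-\ln(1+\alpha\|d\|_x).
\]
\end{lemma}

\begin{proof}
Take any $y\in\inte Q$ and put $z=(y+s)/2$, so that $z-y=s-z$. By (B2), the inequality $\rho^2/(1+\rho)\ge\rho-1$, and (B4) at $z$,
\[
\tfrac12\|s-y\|_y-1\le S_h(z,y)\le\nu-\tfrac12\ip{\nabla h(y)}{s-y}.
\]
Therefore
\begin{equation}\label{eq:dir}
\|s-y\|_y+\ip{\nabla h(y)}{s-y}\le2\nu+2\le4\nu .
\end{equation}
Apply this to $y=x+td$ with $0<t\le1/4$, for which $s-y=(1-t)d$. Together with (B3) it gives
\[
\frac d{dt}h(x+td)\le\frac{4\nu}{1-t}-\|d\|_y\le6\nu-\frac{\|d\|_x}{1+t\|d\|_x}.
\]
Integration over $[0,\alpha]$ proves the claim. \qed
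\end{proof}

\begin{lemma}[Progress lemma]\label{lem:progress}
Put $c_k=\alpha_k\|d_k\|_{x_k}$ and $t=\tau/L$. The step size \eqref{eq:step} is well defined, and
\begin{equation}\label{eq:progress}
f(x_{k+1})\le f(x_k)-\alpha_kG(x_k)+\tau .
\end{equation}
If $\alpha_k<1/4$, then also
\begin{equation}\label{eq:length}
c_k\ge\min\big\{\tfrac14,\sqrt{t/8}\big\}\qquad\text{and}\qquad 1+t\le2\nu(1+c_k).
\end{equation}
\end{lemma}

\begin{proof}
By (B1) and $S_f\le LS_h$, every sufficiently small $\alpha$ passes the test in \eqref{eq:step}. Inequality \eqref{eq:progress} is the bound $D_f(x_{k+1},x_k)\le S_f(x_{k+1},x_k)\le\tau$.

If $\alpha_k<1/4$, then the point $y=x_k+2\alpha_kd_k$ failed the test, so $t<S_h(y,x_k)$. When $c_k\le1/4$, (B1) gives $S_h(y,x_k)\le8c_k^2$. This proves the first bound in \eqref{eq:length}. For the second, (B4) and the definition of $\nu$ give
\[
S_h(y,x_k)=\frac{2\alpha_k}{1-2\alpha_k}\ip{\nabla h(y)}{s_k-y}-2\alpha_k\ip{\nabla h(x_k)}{d_k}\le\nu+2\sqrt\nu\,c_k .
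\]
It remains to use $\nu\ge1$. \qed
\end{proof}

We can now prove the main result. Numerical constants are not optimized.

\begin{theorem}\label{th:main}
Let Assumption A hold, and let $\hat\mu\le\mu$ and $M\ge10^5\nu^2L/\hat\mu$. Then, for every $x_0\in\inte Q$ with $G(x_0)>0$, Algorithm~\ref{alg:phase} returns a point $x$ with $G(x)\le G(x_0)/2$.

In particular, for $0<\varepsilon<G(x_0)$, consecutive phases with $\hat\mu=\mu$ and $M=\lceil10^5\kappa\nu^2\rceil$ form a single run of \eqref{eq:fw} that reaches $f(x)-f^*\le G(x)\le\varepsilon$ within
\[
\lceil10^5\kappa\nu^2\rceil\,\Big\lceil\log_2\frac{G(x_0)}{\varepsilon}\Big\rceil
\]
iterations.
\end{theorem}

\begin{proof}
Put
\[
K=L/\hat\mu,\qquad u=\Gamma/\hat\mu,\qquad v=\min\{u,\sqrt u\}.
\]
Then $M\tau=\Gamma\min\{1,u\}=\hat\mu v^2$ and $t=\tau/L=v^2/(KM)$. Suppose that the phase fails, so that $G(x_k)>\Gamma/2$ for $k=0,\dots,M-1$. We derive incompatible bounds on
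\[
\Sigma=\sum_{k=0}^{M-1}\ln(1+c_k).
\]

\textbf{Step 1: the first point.} Let $\rho_0=\|x^*-x_0\|_{x_0}>0$. Both $x^*$ and, by (B1), $x_0+(x^*-x_0)/\rho_0$ belong to $Q$. Since $\nabla f(x^*)=0$, (B2) and \eqref{eq:gap} give
\[
\hat\mu\,\frac{\rho_0^2}{1+\rho_0}\le S_f(x^*,x_0)=\ip{\nabla f(x_0)}{x_0-x^*}\le\Gamma\min\{1,\rho_0\}.
\]
For every $\rho\ge0$ we have $\rho^2/(1+\rho)\ge\frac\rho2\min\{1,\rho\}$. Hence
\begin{equation}\label{eq:start}
\rho_0\le2u,\qquad f(x_0)-f^*\le\Gamma\min\{1,2u\}\le2M\tau .
\end{equation}

\textbf{Step 2: the last point.} Summing \eqref{eq:progress} and using \eqref{eq:start}, we get
\[
f(x_M)-f^*+\frac\Gamma2\sum_{k=0}^{M-1}\alpha_k\le3M\tau .
\]
In particular,
\begin{equation}\label{eq:time}
\sum_{k=0}^{M-1}\alpha_k\le6\min\{1,u\}.
\end{equation}
Let $\rho_M=\|x_M-x^*\|_{x^*}$. Since $f(x_M)-f^*\ge\hat\mu V(x_M,x^*)$, (B2) gives
\[
\tfrac14\rho_M\min\{1,\rho_M\}\le3v^2=3\min\{u,u^2\}.
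\]
If $\rho_M\le1$, this yields $\rho_M^2\le12u^2$, and otherwise it yields $\rho_M\le12u$. In both cases $\rho_M\le12u$.

\textbf{Step 3: an upper bound on $\Sigma$.} Apply Lemma~\ref{lem:var} to the pairs $(x_0,x^*)$ and $(x^*,x_M)$:
\[
h(x_0)-h(x_M)\le\nu\ln(1+2u)+\nu\ln(1+12u)\le14\nu\ln(1+u).
\]
Now sum Lemma~\ref{lem:barrier} over the phase. By \eqref{eq:time} and $\min\{1,u\}\le\log_2(1+u)$,
\begin{equation}\label{eq:upper}
\Sigma\le6\nu\sum_{k=0}^{M-1}\alpha_k+h(x_0)-h(x_M)\le66\,\nu\ln(1+u).
\end{equation}

\textbf{Step 4: a lower bound on $\Sigma$.} By \eqref{eq:time}, at most $24$ steps have $\alpha_k=1/4$. So \eqref{eq:length} holds for at least $0.99M$ indices $k$.

\emph{Case 1: $t\le1/2$.} For these indices $\ln(1+c_k)\ge\ln(1+\sqrt{t/8})\ge\sqrt t/4$. Since $v\ge\ln(1+u)$ and $\sqrt{M/K}\ge316\nu$,
\[
\Sigma\ge0.99M\,\frac{\sqrt t}4=\frac{0.99}4\,v\sqrt{M/K}\ge78\,\nu\ln(1+u).
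\]

\emph{Case 2: $t>1/2$.} Now $v^2=tKM>1$, so $u=v^2=tKM$. For the same indices \eqref{eq:length} gives $c_k\ge1/4$, hence $\ln(1+c_k)\ge1/5$. It also gives
\[
1+u\le KM(1+t)\le2\nu KM(1+c_k)\le M^2(1+c_k).
\]
Thus $\ln(1+u)\le(10\ln M+1)\ln(1+c_k)\le\sqrt M\,\ln(1+c_k)$, because $M\ge10^5$. It follows that
\[
\Sigma\ge0.99\sqrt M\,\ln(1+u)\ge300\,\nu\ln(1+u).
\]
Both cases contradict \eqref{eq:upper}. \qed
\end{proof}

\begin{remark}
The method is not monotone, but the intermediate points also converge linearly. By \eqref{eq:progress}, every point of a phase satisfies $f(x_k)-f^*\le\Gamma+M\tau\le2\Gamma$.
\end{remark}

\subsection{Analysis of adaptation steps}

A failed phase is detected from the gap alone, so $\hat\mu$ and $M$ can be found by search. Algorithm~\ref{alg:adaptive} obtains the scale of $\mu$ from two extra gradients. It then tries pairs $(\hat\mu,M)$ in a fixed order and keeps a pair for as long as it succeeds.

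\begin{algorithm}
\caption{Adaptive Frank-Wolfe method with unknown reference function}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require $x_0\in\inte Q$, $0<\varepsilon<G(x_0)$
\State $s\in\mathrm{LMO}_Q(\nabla f(x_0))$,\quad $d\gets s-x_0$,\quad $\mu_0\gets6\,S_f(x_0+\frac23d,\ x_0+\frac13d)$
\State $x\gets x_0$,\quad $\hat\mu\gets\mu_0$,\quad $M\gets1$
\While{$G(x)>\varepsilon$}
\State run Algorithm~\ref{alg:phase} from $x$ with parameters $\hat\mu,M$
\If{it returns a point $x'$}
\State $x\gets x'$
\ElsIf{$\hat\mu>\mu_0/M$}
\State $\hat\mu\gets\hat\mu/2$
\Else
\State $M\gets2M$,\quad $\hat\mu\gets\mu_0$
\EndIf
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adaptive}
Let Assumption A hold and put $\bar M=4\cdot10^5\kappa\nu^2$. Algorithm~\ref{alg:adaptive} returns a point with $f(x)-f^*\le G(x)\le\varepsilon$. Its phases take at most
\[
\bar M\Big(\Big\lceil\log_2\frac{G(x_0)}\varepsilon\Big\rceil+2\log_2(2\bar M)\Big)
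\]
iterations in total.
\end{theorem}

\begin{proof}
We first show that $\mu\le\mu_0\le12\nu L$. Put $y=x_0+d/3$ and $z=x_0+2d/3$. Since $\nabla f(x_0)\neq0$, the point $s$ lies on $\partial Q$, and (B1) gives $\|s-y\|_y\ge1$. Hence $\|z-y\|_y\ge1/2$, and $S_h(z,y)\ge1/6$ by (B2). On the other hand, (B4) gives
\[
S_h(z,y)=\ip{\nabla h(z)}{s-z}+\ip{\nabla h(y)}{x_0-y}\le2\nu .
\]
The bounds on $\mu_0$ now follow from $\mu S_h\le S_f\le LS_h$.

The algorithm passes through the pairs $(\hat\mu,M)=(2^{-j}\mu_0,2^i)$, $0\le j\le i$, in the lexicographic order of $(i,j)$. It moves to the next pair only after a failure. Let $j^*$ be the least $j\ge0$ with $2^{-j}\mu_0\le\mu$, and let $i^*$ be the least $i$ with $2^i\ge2\cdot10^5\kappa\nu^2$. Then $2^{-j^*}\mu_0>\mu/2$ and $2^{j^*}\le24\kappa\nu\le2^{i^*}\le\bar M$. So $(i^*,j^*)$ is on the list, and by Theorem~\ref{th:main} this pair never fails.

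The failed phases therefore take at most $\sum_{i\le i^*}(i+1)2^i\le2\bar M\log_2(2\bar M)$ iterations. Each successful phase takes at most $\bar M$ iterations and halves the gap. \qed
\end{proof}

Algorithm~\ref{alg:adaptive} never refers to $h$, so this bound holds for all barriers satisfying Assumption~A at once.

\begin{remark}\label{rem:search}
The function $\alpha\mapsto S_f(x_k+\alpha d_k,x_k)$ is nondecreasing. Hence $\alpha_k=2^{-i}$ can be found by doubling and bisection on $i$, using $O(\log i)$ directional derivatives. By (B1), the test is passed once $\alpha\|d_k\|_{x_k}\le\min\{1/2,\sqrt{\tau/(2L)}\}$. The search thus costs $O(\log\log(4+\|d_k\|_{x_k}+L/\tau))$ directional derivatives and no oracle calls.

If $h$ and $L$ are known, one may replace $S_f$ by $LS_h$ in \eqref{eq:step}. The proofs of Lemma~\ref{lem:progress} and Theorem~\ref{th:main} still apply, and an iteration then uses exactly one gradient of $f$.
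\end{remark}

\subsection{Lower bound for arbitrary step sizes}

In all lower bounds $Q$ is a polytope and the oracle returns a minimizing vertex, with ties broken arbitrarily. Write $x=(a,b)$ and consider the trapezoid
\[
P=\{(a,b):\ -1\le b\le5,\ \ 6|a|\le b+7\},
\]
with vertices $p_\pm=(\pm1,-1)$ and $q_\pm=(\pm2,5)$. Its diagonals lie on the lines $b\pm2a=1$. We measure progress towards the origin by
\[
\psi(a,b)=\min\{1,\ b+2|a|\}.
\]

\begin{lemma}\label{lem:trap}
Let $f$ be differentiable on $P$ or on $\inte P$, and even in $a$. Let $0<\eta\le1/8$. Suppose that at every point of the domain
\begin{equation}\label{eq:trap}
a\ge0,\quad b-2a<1,\quad \partial_af\le6\,\partial_bf\qquad\Longrightarrow\qquad a\le\eta b .
\end{equation}
Run \eqref{eq:fw} on $P$ from $x_0=(0,1)$ with any $\alpha_k\in[0,1]$ that keep the iterates in the domain. Then $\psi(x_k)\ge(1-4\eta)^k\ge e^{-8\eta k}$.
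\end{lemma}

\begin{proof}
We have $\psi(x_0)=1$. Suppose $\psi(x_k)>0$. By symmetry we may assume that $x_k=(a,b)$ has $a\ge0$. Put $\ell_\pm(a,b)=b\pm2a$, so that $\psi\ge\min\{1,\ell_\pm\}$ everywhere.

If $s_k\ne p_-$, then $\ell_+(s_k)\ge1$. Hence $\psi(x_{k+1})\ge\min\{1,\ell_+(x_k)\}=\psi(x_k)$.

If $s_k=p_-$, then $\ell_-(s_k)=1$, so $\psi(x_{k+1})\ge\min\{1,b-2a\}$. There is nothing more to prove if $b-2a\ge1$. Otherwise, note that $p_--q_-=(1,-6)$, so the optimality of $p_-$ gives $\partial_af\le6\,\partial_bf$. By \eqref{eq:trap}, $a\le\eta b$, and therefore $b-2a\ge(1-4\eta)(b+2a)$.

In all cases $\psi(x_{k+1})\ge(1-4\eta)\psi(x_k)$. \qed
\end{proof}

\begin{theorem}\label{th:lower}
For every $\kappa\ge1$ and $\nu\ge150$ there is a function $f$ on $\inte P$ that satisfies Assumption~A with $\mu=1$, $L=\kappa$ and has the following property. If \eqref{eq:fw} starts at $x_0=(0,1)$ and the oracle returns vertices, then for all step sizes $\alpha_k\in[0,1)$ and all $k$,
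\[
G(x_k)\ge f(x_k)-f^*\ge\frac{G(x_0)}{14}\exp\Big(-\frac{4\cdot10^4\,k}{\kappa\nu^2}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{The barrier.} Let $\phi(t)=w-\ln(1+w)$, where $w=\sqrt{1+t^2}$. Then
\[
\phi'=\frac t{1+w},\qquad\phi''=\frac1{w(1+w)},\qquad\phi'''=-\frac{t(1+2w)}{w^3(1+w)^2}.
\]
The inequality $|\phi'''|\le2(\phi'')^{3/2}$ reduces to $(1+2w)^2(w-1)\le4w^3$. This holds because the left side equals $4w^3-3w-1$. Put $N=\nu/9>16$ and
\begin{gather*}
g(a)=\phi(Na)-N\ln(2-a)-N\ln(2+a),\\
h(a,b)=g(a)-\ln(1+b)-\ln(5-b)-\ln(7+b-6a)-\ln(7+b+6a).
\end{gather*}
The function $h$ is a sum of self-concordant functions, and it tends to $+\infty$ at $\partial P$.

By the Cauchy--Schwarz inequality, the six logarithms contribute at most $\sqrt{2N+4}\,\|u\|_x$ to $|\ip{\nabla h(x)}u|$. Since $|\phi'|\le1$ and $\|u\|_x^2\ge Nu_a^2/2$, the term $\phi(Na)$ contributes at most $\sqrt{2N}\,\|u\|_x$. As $(\sqrt{2N+4}+\sqrt{2N})^2\le8N+8\le\nu$, the function $h$ is a $\nu$-self-concordant barrier for $P$.

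\textbf{The objective.} Let $f(x)=h(x)+(\kappa-1)g(a)-\ip{\nabla h(0)}x$. Both $g$ and $h-g$ are convex, so \eqref{eq:rel} holds with $\mu=1$ and $L=\kappa$. Also $f$ is even in $a$, and $x^*=0$. We compute $\partial_af-6\,\partial_bf=\kappa g'(a)+E$, where
\[
E=\Big(\frac{12}{7+b-6a}-\frac{12}7\Big)+\Big(\frac6{1+b}-6\Big)+\Big(\frac65-\frac6{5-b}\Big).
\]
Assume the hypotheses of \eqref{eq:trap}, so that $\kappa g'(a)+E\le0$. There are three cases.
\begin{itemize}
\item If $b\le0$, then $g'(a)$ and the three brackets are nonnegative. This forces $a=b=0$, and the conclusion of \eqref{eq:trap} holds.
\item If $0<b\le1$, then $E\ge-\frac{12}{49}b-6b-\frac3{10}b\ge-7b$.
\item If $b>1$, then $b-2a<1$ gives $7+b-6a<2(5-b)$. Hence $E\ge-\frac{12}7-6+\frac65\ge-7$.
\end{itemize}
In the last two cases, since $\phi'(t)\ge t/(2+t)$ for $t\ge0$,
\[
\kappa N\,\frac{Na}{2+Na}\le\kappa g'(a)\le7\min\{b,1\}.
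\]
As $\kappa N\ge14$, this gives $Na\le2$, and then $a\le28b/(\kappa N^2)$. So Lemma~\ref{lem:trap} applies with $\eta=28/(\kappa N^2)=2268/(\kappa\nu^2)\le1/8$.

\textbf{The error.} The local norm at $x^*=0$ satisfies $\|x\|_{x^*}^2\ge b^2+4a^2\ge(b+2|a|)^2/2$. By (B2),
\[
f(x_k)-f^*\ge V(x_k,0)\ge\psi(x_k)^2/7\ge e^{-16\eta k}/7 .
\]
Finally, $\nabla f(x_0)=(0,\frac12+\frac1{20}+\frac1{28})$, so $G(x_0)\le2$. \qed
\end{proof}

\subsection{Exact line search can be exponentially slow}

Exact line search takes $\alpha_k=\arg\min_{0\le\alpha<1}f(x_k+\alpha d_k)$. It does not satisfy any bound polynomial in $\kappa$ and $\nu$. Let $\Delta_n=\{x\ge0:\sum_ix^{(i)}\le1\}$. Burg's entropy
\[
h(x)=-\sum_{i=1}^n\ln x^{(i)}-\ln\Big(1-\sum_{i=1}^nx^{(i)}\Big)
\]
is a barrier for $\Delta_n$ with $\nu=n+1$. In our example the oracle gives priority to small coordinates, and each step at one scale triggers two steps at the next. Similar recursions underlie the exponential examples for pivoting rules \cite{KM}.

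\begin{theorem}\label{th:ls}
There are absolute constants $c,C>0$ with the following property. For every $n\ge3$ there are a function $f$ with $\kappa=2$ relative to Burg's entropy on $\Delta_n$, whose minimizer has all coordinates at least $2^{-Cn}$, and a point $x_0\in\inte\Delta_n$, such that \eqref{eq:fw} with exact line search and an oracle returning vertices satisfies
\[
G(x_k)\ge c\,G(x_0),\qquad f(x_k)-f^*\ge c\,(f(x_0)-f^*)\qquad\text{for all }k\le2^{n-2}.
\]
\end{theorem}

By Theorem~\ref{th:main}, the step size \eqref{eq:step} halves the gap of this instance every $O(n^2)$ iterations.

\begin{proof}
\textbf{Step 1: the instance.} Fix a $C^\infty$ function $\chi$, supported in $[-\frac12,\frac12]$, with $\chi(t)=t$ for $|t|\le\frac14$. Let $W(\xi)=\sum_{i<n}\chi(\xi_i)\chi(\xi_{i+1})$. The Hessian of $W$ is tridiagonal with uniformly bounded entries. Its $i$th row and column vanish when $|\xi_i|\ge\frac12$. So there is an absolute constant $\theta\in(0,\frac14]$ such that
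\[
\pm\theta\nabla^2W(\xi)\preceq\tfrac13\operatorname{diag}\big((1+\xi_i)^{-2}\big)\qquad\text{whenever all }\xi_i>-1 .
\]
Put $R=20/\theta^3$, $A=\theta R$ and $B=\theta/R$. Then $A\ge320$, $AB=\theta^2$ and $A^2B=20$. For a small $\beta>0$, to be fixed below, define
\[
p_i=\beta R^{i-n},\qquad\xi_i=\frac{x^{(i)}}{p_i}-1,\qquad f(x)=V(x,p)-\theta W(\xi).
\]
Then $\frac23\nabla^2h\preceq\nabla^2f\preceq\frac43\nabla^2h$, $x^*=p$ and $f^*=0$.

Let $J$ be the adjacency matrix of the path $1,\dots,n$, so that $\|\theta J\|_2\le\frac12$. Put
\[
r=-(I-\theta J)\xi,\qquad\pi_i=r_i/p_i,
\]
and call $\pi_i$ the \emph{priority} of the index $i$. Let $x_0$ be the point with $r=\beta e_n$, that is, $\pi=e_n$.

\textbf{Step 2: one iteration.} The constants in $O(\cdot)$ are absolute, and vector estimates are entrywise unless a norm is shown. At $x_0$ we have $\|\xi\|_2\le2\beta$, so $f(x_0)=O(\beta^2)$. By (B2),
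\begin{equation}\label{eq:growth}
f(x)\ge\frac{\|\xi\|_2^2}{3(1+\|\xi\|_2)} .
\end{equation}
Line search does not increase $f$, so all iterates have $\|\xi\|_2=O(\beta)$. At such points Taylor's formula gives $\nabla_\xi f=-r+O(\beta^2)$. Hence
\begin{equation}\label{eq:prio}
-\frac{\partial f}{\partial x^{(i)}}=\pi_i+O(R^n\beta),\qquad\ip{\nabla f(x)}x=O(n\beta).
\end{equation}

A step of size $\alpha$ towards the vertex $e_i$ gives $\xi^+=\xi+te_i-\alpha(\mathbf 1+\xi)$, where $t=\alpha/p_i$. The $i$th coordinate shows that $t=O(\beta)$, so $\alpha=O(\beta^2)$ and
\[
r^+=r-t(I-\theta J)e_i+O(\beta^2).
\]
The line search condition is $\ip{\nabla_\xi f(\xi^+)}{e_i-p_i(\mathbf 1+\xi)}=0$. It yields $r_i^+=O(n\beta^2)$, and so $t=r_i+O(n\beta^2)$. Thus, up to an error $O(nR^n\beta)$ in each priority, the step acts by
\begin{equation}\label{eq:push}
\pi_i^+=0,\qquad\pi_{i-1}^+=\pi_{i-1}+A\pi_i,\qquad\pi_{i+1}^+=\pi_{i+1}+B\pi_i,
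\end{equation}
and leaves the other priorities unchanged. The indices $0$ and $n+1$ are omitted here.

Choose $\beta=2^{-C'n}$, with an absolute constant $C'$ so large that every error in \eqref{eq:prio} and \eqref{eq:push} is at most $\eta=\theta^22^{-n}/100$. Whenever $\max_j\pi_j>\eta$, the oracle returns a vertex $e_i$ with $\pi_i\ge\max_j\pi_j-2\eta$. We then say that it \emph{selects} $i$.

\textbf{Step 3: the horizon.} Let $T$ be the first $k\ge1$ at which the oracle returns $e_n$ or $0$, or let $T=2^n$ if that is smaller. Up to iteration $T$, the errors in any one priority add up to at most $\theta^2/100$.

Iteration $0$ selects $n$ and iteration $1$ selects $n-1$, after which $\pi_n\ge\theta^2-3\eta$. By \eqref{eq:push} and induction, for $2\le k\le T$ we have $\pi_n\ge\theta^2/2$ and the selected priority is positive. Consequently all priorities are at least $-1/100$ up to iteration $T$, and the oracle does not return $0$ at iteration $T$.

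For every $k\le T$ we thus have $\max_i\pi_i\ge\theta^2/2$ and $\|r\|_2\ge\theta^2\beta/2$; for $k=1$ use the index $n-1$. By \eqref{eq:prio}, $G(x_k)\ge\theta^2/4$ and $G(x_0)\le2$. By \eqref{eq:growth} and $\|\xi\|_2\ge\frac23\|r\|_2$, the value $f(x_k)$ is at least an absolute constant times $\beta^2$. It remains to prove $T\ge2^{n-2}$. We may assume that $T<2^n$, so that iteration $T$ selects $n$.

\textbf{Step 4: doubling.} Suppose that an iteration $k<T$ selects $j\ge3$ with priority $\Pi\ge1$. We claim that $j-1$ is selected at least twice, with priority at least $1$, before the next selection of an index $\ge j$.

Before iteration $k$, all priorities lie in $[-\frac1{100},\Pi+2\eta]$. After it, $\pi_{j-1}\in[(A-1)\Pi,(A+2)\Pi]$ and all other priorities are at most $2\Pi$. So iteration $k+1$ selects $j-1$. After that, $\pi_{j-2}\ge(A-1)^2\Pi$ and all other priorities are at most $2\Pi+\eta$. So iteration $k+2$ selects $j-2$, and it leaves
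\[
\pi_{j-1}\ge B(A-1)^2\Pi-2\eta\ge19\Pi .
\]
Apart from the errors, selections of indices $\le j-2$ neither decrease $\pi_{j-1}$ nor change $\pi_i$ for $i\ge j$. Hence, at the next selection of an index $\ge j-1$, we have $\pi_{j-1}\ge18\Pi$ and $\pi_i\le3\Pi$ for $i\ge j$. Such a selection occurs by iteration $T$, and the selected index must be $j-1$. This proves the claim.

Let $n_j$ be the number of iterations $k<T$ that select $j$ with priority at least $1$. Then $n_n=1$, and the claim gives $n_{j-1}\ge2n_j$ for $j\ge3$. Therefore $T\ge n_2\ge2^{n-2}$. \qed
\end{proof}

\section{Application to Distributed Optimization}\label{sec:distr}

Let the functions $f_j$ in \eqref{eq:distr} be $L_{\rm euk}$-smooth and $\mu_{\rm euk}$-strongly convex in the Euclidean norm, and let $\nabla(F-\tilde F)$ be $\sigma$-Lipschitz. Then $F$ has condition number at most $1+2\sigma/\mu_{\rm euk}$ relative to $\tilde F+\frac\sigma2\|\cdot\|_2^2$ \cite{Hen}. It is argued in \cite{VS} that a Bregman step size turns this into an acceleration of \eqref{eq:fw}. However, this reference function is not a barrier for $Q$. The next theorem shows that there is no acceleration in the worst case, even when the relative condition number is $1$.

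\begin{theorem}\label{th:nosim}
Let $\kappa_{\rm euk}=L_{\rm euk}/\mu_{\rm euk}\ge1$ and $w\ge1$ satisfy $\kappa_{\rm euk}w^2\ge48$. Let $Q$ be the trapezoid with vertices $(\pm w,-1)$ and $(\pm2w,5)$, and let
\[
f_1=\dots=f_m=\tilde F=\tfrac12\big(L_{\rm euk}\,a^2+\mu_{\rm euk}\,b^2\big).
\]
Then $\sigma=0$, $\delta=\operatorname{dist}(x^*,\partial Q)=1$ and $4w\le D\le7w$. If \eqref{eq:fw} starts at $(0,1)$ and the oracle returns vertices, then for all step sizes $\alpha_k\in[0,1]$,
\[
F(x_k)-F^*\ge\frac12\exp\Big(-\frac{96\,k}{\kappa_{\rm euk}w^2}\Big)\big(F(x_0)-F^*\big).
\]
\end{theorem}

\begin{proof}
The solution is the origin. The bottom edge is at distance $1$ from it, and the side edges are at distance at least $7/\sqrt{37}>1$. Also $D=\max\{4w,\sqrt{9w^2+36}\}$.

The method commutes with the change of variable $a\mapsto a/w$. This change maps $Q$ to $P$ and turns $F$ into $\frac12\mu_{\rm euk}(\lambda a^2+b^2)$ with $\lambda=\kappa_{\rm euk}w^2$. Condition \eqref{eq:trap} then holds with $\eta=6/\lambda\le1/8$. Since $(b+2|a|)^2\le2(\lambda a^2+b^2)$, Lemma~\ref{lem:trap} gives
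\[
F(x_k)\ge\tfrac14\mu_{\rm euk}\,\psi(x_k)^2\ge\tfrac14\mu_{\rm euk}\,e^{-96k/\lambda}.
\]
Finally, $F(x_0)=\mu_{\rm euk}/2$ and $F^*=0$. \qed
\end{proof}

Thus the classical bound $O(\kappa_{\rm euk}(D/\delta)^2\log(1/\varepsilon))$ has the optimal order among all step sizes, with or without similarity.

Similarity can still save communication if the central node makes several oracle calls per round. Suppose that $F$ satisfies Assumption~A, that the central node knows $h$, $\mu$ and $\sigma$, and that
\begin{equation}\label{eq:sim}
|D_F(y,x)-D_{\tilde F}(y,x)|\le\sigma V(y,x)\qquad\forall x,y\in\inte Q .
\end{equation}
Put $H=\tilde F+\sigma h$ and $q=\mu/(\mu+2\sigma)$, and fix $z_0\in\inte Q$. In round $t$ the central node receives $\nabla F(z_t)$ and forms
\[
\Phi_t(x)=H(x)+\ip{\nabla F(z_t)-\nabla H(z_t)}x .
\]
Starting from $z_t$, it uses Algorithm~\ref{alg:adaptive} to find a point $z_{t+1}$ at which the Frank-Wolfe gap of $\Phi_t$ is at most $q\varepsilon/2$. This requires no communication and no Bregman projection.

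\begin{proposition}\label{prop:distr}
Let $F$ satisfy Assumption A and \eqref{eq:sim}. Let $G$ be the gap of $F$, and let $0<\varepsilon<G(z_0)$. Then $F(z_T)-F^*\le\varepsilon$ after
\[
T=\Big\lceil\Big(1+\frac{2\sigma}\mu\Big)\ln\frac{2G(z_0)}{q\varepsilon}\Big\rceil
\]
rounds. Round $t$ uses $O\big(\kappa'\nu^2\log\big(\kappa'\nu\,(2+G(z_t)/\varepsilon)\big)\big)$ oracle calls, where $\kappa'=(L+2\sigma)/\mu$.
\end{proposition}

\begin{proof}
By \eqref{eq:sim},
\[
D_F\le D_H\le D_F+2\sigma V\le D_F/q .
\]
So $\Phi_t$ satisfies Assumption~A with constants $\mu$ and $L+2\sigma$. Its gap at $z_t$ equals $G(z_t)$, and $1/q\le\kappa'$. Theorem~\ref{th:adaptive} now gives the number of oracle calls.

The outer estimate is the standard one of \cite{LFN}, with an error term. The stopping rule gives $\ip{\nabla\Phi_t(z_{t+1})}{z_{t+1}-x^*}\le q\varepsilon/2$. By the three-point identity, this reads
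\[
\ip{\nabla F(z_t)}{z_{t+1}-x^*}+D_H(z_{t+1},z_t)\le D_H(x^*,z_t)-D_H(x^*,z_{t+1})+q\varepsilon/2 .
\]
We also have
\begin{gather*}
F(z_{t+1})\le F(z_t)+\ip{\nabla F(z_t)}{z_{t+1}-z_t}+D_H(z_{t+1},z_t),\\
F(z_t)+\ip{\nabla F(z_t)}{x^*-z_t}\le F^*-qD_H(x^*,z_t).
\end{gather*}
Adding the three inequalities yields
\[
F(z_{t+1})-F^*+D_H(x^*,z_{t+1})\le(1-q)D_H(x^*,z_t)+q\varepsilon/2 .
\]
Hence $F(z_T)-F^*\le(1-q)^TD_H(x^*,z_0)+\varepsilon/2$. It remains to note that $D_H(x^*,z_0)\le D_F(x^*,z_0)/q\le G(z_0)/q$. \qed
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A barrier plus a linear function}

If $f=h+\ip c\cdot$, then $\kappa=1$ for every $c$. This covers analytic centers, points of a central path, and Bregman gradient steps with a barrier as the reference function. The gap is halved every $O(\nu^2)$ iterations. The vector $c$ affects the iteration bound only through $\log G(x_0)$.

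\subsection{Penalized D-optimal design and Poisson problems}

Let $Q$ be the probability simplex in $\mathbb R^n$ and let $h(x)=-\sum_i\ln x^{(i)}$, so that $\nu=n$. The D-optimal design objective $-\ln\det\sum_ix^{(i)}v_iv_i^\top$, for spanning vectors $v_i$, is $1$-smooth relative to $h$ \cite{LFN}. The Poisson negative log-likelihood with counts $y$ is $\|y\|_1$-smooth relative to $h$ \cite{BBT}. After a penalty $\lambda h$ with $\lambda>0$ is added, Assumption~A holds with $\kappa=1+1/\lambda$ and $\kappa=1+\|y\|_1/\lambda$, respectively. The unpenalized problems are not covered by our theorems.

\section{Conclusion}

For objectives that are smooth and strongly convex relative to a self-concordant barrier of the feasible set, the plain Frank-Wolfe method can be made to converge linearly at a rate that depends only on $\kappa\nu^2$. For $\nu\ge150$ and oracles that return vertices, this order is optimal among all step sizes. The rate comes from prescribing the Bregman length of each step, and exact line search can miss it by an exponential factor.

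For general reference functions, a small relative condition number does not by itself make the method fast. In particular, a worst-case gain from Euclidean similarity requires a change to the method that goes beyond its step size.

\begin{thebibliography}{99}

\bibitem{AP} Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM (2025)

\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. \textbf{42}, 330--348 (2017)

\bibitem{CG} Braun, G., Carderera, A., Combettes, C.W., Hassani, H., Karbasi, A., Mokhtari, A., Pokutta, S.: Conditional gradient methods. arXiv:2211.14103

\bibitem{CC} Canon, M.D., Cullum, C.D.: A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. SIAM J. Control \textbf{6}, 509--516 (1968)

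\bibitem{CBP} Carderera, A., Besan\c con, M., Pokutta, S.: Simple steps are all you need: Frank-Wolfe and generalized self-concordant functions. In: NeurIPS (2021)

\bibitem{DSSS} Dvurechensky, P., Safin, K., Shtern, S., Staudigl, M.: Generalized self-concordant analysis of Frank-Wolfe algorithms. arXiv:2010.01009

\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. \textbf{3}, 95--110 (1956)

\bibitem{GK} Garg, N., K\"onemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. \textbf{37}, 630--652 (2007)

\bibitem{Gof} Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. \textbf{13}, 329--347 (1977)

\bibitem{GL} Grimmer, B., Liu, N.: Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608

\bibitem{GM} Gu\'elat, J., Marcotte, P.: Some comments on Wolfe's `away step'. Math. Program. \textbf{35}, 110--119 (1986)

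\bibitem{Hal} Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B., Pokutta, S.: Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378

\bibitem{Hen} Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., Massouli\'e, L.: Statistically preconditioned accelerated gradient method for distributed optimization. In: ICML (2020)

\bibitem{KM} Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159--175. Academic Press (1972)

\bibitem{LJJ} Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank-Wolfe optimization variants. arXiv:1511.05932

\bibitem{Lan} Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550

\bibitem{LP} Levitin, E.S., Polyak, B.T.: Constrained minimization methods. USSR Comput. Math. Math. Phys. \textbf{6}(5), 1--50 (1966)

\bibitem{LFN} Lu, H., Freund, R.M., Nesterov, Yu.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. \textbf{28}, 333--354 (2018)

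\bibitem{Nes} Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{NesU} Nesterov, Yu.: Universal gradient methods for convex optimization problems. Math. Program. \textbf{152}, 381--404 (2015)

\bibitem{Pok} Pokutta, S.: Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006

\bibitem{SSZ} Shamir, O., Srebro, N., Zhang, T.: Communication-efficient distributed optimization using an approximate Newton-type method. In: ICML (2014)

\bibitem{TPT} Takahashi, S., Pokutta, S., Takeda, A.: Fast Frank-Wolfe algorithms with adaptive Bregman step-size for weakly convex functions. arXiv:2504.04330

\bibitem{VS} Vyguzov, A.A., Stonyakin, F.S.: A fully adaptive Frank-Wolfe algorithm for relatively smooth problems and its application to centralized distributed optimization. arXiv:2507.05669

\bibitem{WKP} Wirth, E., Kerdreux, T., Pokutta, S.: Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. arXiv:2205.12838

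\bibitem{ZF} Zhao, R., Freund, R.M.: Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999

\end{thebibliography}

\end{document}
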